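# A Quadratic Lower Bound for Fidelity Estimation of Mixed States via Clifford Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fidelity estimation in a fault-tolerant device should rely only on Clifford gates and Pauli measurements. For every pure target, these operations estimate a small infidelity $\epsilon$ with the optimal sample complexity $O(1/\epsilon)$. Here, we prove that this fails for mixed targets. We give an eight-qubit target for which Clifford gates and Pauli measurements need $\Theta(\log(1/\delta)/(r^2\epsilon^2))$ copies at relative error $r$ and failure probability $\delta$, whereas unrestricted measurements need $\Theta(\log(1/\delta)/(r^2\epsilon))$. The lower bound allows ancillas, adaptivity, and joint measurements on all copies. It carries over to tomography in infidelity, and to the estimation of small fidelities with tensor powers of any single-qubit magic state. For protocols that measure boundedly many copies at a time, we also locate the exact threshold in the rank. Four copies attain $O(1/\epsilon)$ for every target of rank two, and no fixed number does so for every target of rank three.

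## I. Introduction

Benchmarking a quantum state is only as reliable as the operations used to measure it. In stabilizer-code architectures, the trusted operations are Clifford gates and Pauli measurements, and other gates are supplied by magic states that themselves need to be tested [1]. The task is to resolve a small infidelity $\epsilon$ to a fixed relative error using the trusted operations alone. Direct fidelity estimation does so with $O(1/\epsilon^2)$ copies [2], while an unrestricted measurement needs only $O(1/\epsilon)$.

Ref. [3] showed that single-copy Clifford measurements cannot close this gap for single-qubit magic states, and that two-copy measurements close it for several standard ones. The Bell–coherence fidelity estimation (BCFE) protocol of Ref. [4] closes it for every pure target. It measures the loss of purity as a rare event in a Bell measurement, and obtains the remaining second-order term from Pauli data.

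These results raise the question of whether Clifford circuits on enough copies attain the optimal rate for every target. Mixed targets arise whenever one tests a subsystem, an ensemble, or leakage out of a subspace. Unrestricted measurements still achieve $O(1/\epsilon)$ for them, because the projection onto the kernel of the target is a rare event.

A negative answer has to exclude adaptive circuits on arbitrarily many copies. For qudits of odd dimension, a strictly positive Wigner function would reduce the problem to classical statistics [5]. Qubit Pauli measurements are contextual and admit no such model. The closest earlier results for qubits concern state discrimination. Refs. [6, 7] establish constant gaps between stabilizer and unrestricted measurements, and Ref. [8] establishes a gap that grows exponentially with the number of qubits. They do not give a different power of the precision for many copies of a system of fixed size.

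In this work, we prove such a separation. The target is the maximally mixed state on the orthogonal complement of four controlled-$S$ magic states. For this eight-qubit target, every protocol built from Clifford gates and Pauli measurements needs $\Omega(1/\epsilon^2)$ copies. Quantum memory and adaptivity therefore improve on Pauli tomography by at most a constant factor.

We then determine how far the approach of Ref. [4] extends. A four-copy Clifford circuit attains $O(1/\epsilon)$ for every target of rank two, whereas a two-qubit target of rank three defeats every fixed number of copies. The lower bound also applies to pure targets when the fidelity, rather than the infidelity, is small.

The paper proceeds as follows. In Sec. II, we prove the lower bound. In Sec. III, we apply it and treat targets of low rank. Sec. IV discusses open problems. Appendix A states the published inequalities that we use.

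## II. General theory of the quadratic lower bound

A *stabilizer protocol* is any adaptive procedure composed of Clifford gates, Pauli measurements, stabilizer ancillas, discarding, and classical randomness. Let $\mathcal S$ be the cone of nonnegative combinations of pure stabilizer states. It contains $I$ and $I\pm P$ for each Pauli operator $P$. It is closed under tensor products and under the contraction $E\mapsto\operatorname{tr}_2[E(I\otimes E')]$ with $E'\in\mathcal S$.

Every POVM element of a stabilizer protocol belongs to $\mathcal S$ [9]. This is the only property of the protocol that the lower bound uses.

### A. An overview of the argument

We first describe the hard instance and sketch the proof. The rigorous argument follows in Subsec. II B.

Let $|CS\rangle:=\frac12(|00\rangle+|01\rangle+|10\rangle+i|11\rangle)$ and $|\psi\rangle:=|CS\rangle^{\otimes4}$. Define

$$
\sigma:=\frac{I-|\psi\rangle\langle\psi|}{255},\qquad
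\rho_\epsilon:=(1-\epsilon)\sigma+\epsilon|\psi\rangle\langle\psi|. \tag{1}
$$

With the fidelity $F(\rho,\sigma):=\big(\operatorname{tr}\sqrt{\sigma^{1/2}\rho\,\sigma^{1/2}}\big)^2$, the parameter has two meanings,

$$
\epsilon=1-F(\rho_\epsilon,\sigma)=\langle\psi|\rho_\epsilon|\psi\rangle. \tag{2}
$$

If $N$ copies could resolve $\epsilon\sim1/N$, the log-likelihood of some outcome would have curvature of order $N^2$. We show that the largest possible curvature $\Gamma(N)$ is $O(N)$.

For small $\epsilon$, the input is a mixture of stabilizer states, so we may reveal the component of the mixture on most copies. We keep a random fraction $p$ of the copies unrevealed, which costs a factor $p^{-2}$ in the curvature. In a suitable decomposition, three quarters of each revealed copy are maximally mixed and act as erasures.

As in the no-cloning argument for the erasure channel [10], these erasures dephase all but $O(p^2N)$ of the kept copies. A dephased copy is equivalent to a classical coin and contributes $O(1)$, as in the classical simulation method of quantum metrology [11]. The resulting recursion has the form

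$$
\Gamma(N)\lesssim O(N)+p^{-2}\,\Gamma(Cp^2N).
$$

It gives a linear bound only if $C<1$. To reach this regime, we show that a copy which escapes dephasing usually does so through one of boundedly many partners. Never keeping a copy together with a partner then makes $C$ small, at an additive cost $O(N)$.

### B. Curvature of the log-likelihood

For a smooth positive function $f$, write $\kappa(f):=-(\log f)''$. Then

$$
\kappa(fg)=\kappa(f)+\kappa(g),\qquad
\kappa(f)\le\sum_a\frac{f_a}{f}\,\kappa(f_a)\quad\text{if } f=\sum_af_a,\ f_a>0. \tag{3}
$$

The two sides of the inequality differ by the variance of $(\log f_a)'$ under the weights $f_a/f$.

*An auxiliary family.* The projector $v:=|CS\rangle\langle CS|$ has the expansion

$$
v=\tfrac14I+\tfrac18\big(XI+XZ+YI-YZ+IX+ZX+IY-ZY+XX+YY+XY+YX\big). \tag{4}
$$

For a set $\mathcal P$ of at most three nonidentity Pauli operators, let $v^{\mathcal P}$ retain only the identity term and the terms in $\mathcal P$. Then

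$$
\tfrac58I-v^{\mathcal P}\in\mathcal S,\qquad
\operatorname{tr}(Ev)\le\tfrac58\operatorname{tr}E\quad(E\in\mathcal S). \tag{5}
$$

The first statement follows from $I\pm P\in\mathcal S$. The second holds because a two-qubit stabilizer state has nonzero expectation on only three nonidentity Pauli operators.

We also use the following identity. If $|u\rangle=D^{-1/2}\sum_xu_x|x\rangle$ with $u_x\in\{\pm1,\pm i\}$, then

$$
I-|u\rangle\langle u|=\frac2D\sum_{x<y}|e_{xy}\rangle\langle e_{xy}|,\qquad
|e_{xy}\rangle:=\frac{u_x|x\rangle-u_y|y\rangle}{\sqrt2}, \tag{6}
$$

and each $|e_{xy}\rangle$ is a stabilizer state. In particular, $I-v=\frac12\sum_{k=1}^6\phi_k$ for six stabilizer projectors $\phi_k$.

Each eight-qubit copy consists of four two-qubit *blocks*. Let $v_l$ act as $v$ on block $l$ and as the identity elsewhere. Until Subsec. II C, we work with the unnormalized family

$$
A(t):=I-\frac t4\sum_{l=1}^4v_l,\qquad \tfrac12\le t\le1, \tag{7}
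$$

which lies in $\mathcal S$. For a nonzero $E\in\mathcal S$ on $N$ copies, set

$$
W(t_1,\dots,t_N):=\operatorname{tr}\Big[E\bigotimes_{j=1}^NA(t_j)\Big],\qquad
H_{ij}:=-\partial_i\partial_j\log W\,\big|_{t_1=\dots=t_N=t}. \tag{8}
$$

By Eq. (5), replacing one factor $A(t_j)$ by $I$ increases such a trace by a factor of at most $8/3$. Hence $W>0$. Since $0\le\frac14\sum_lv_l\le I$, it also follows that $0\le-\partial_iW\le\frac83W$ and $0\le\partial_i\partial_jW\le(\frac83)^2W$. Therefore

$$
|H_{ij}|\le8. \tag{9}
$$

The quantity to be bounded is

$$
\Gamma(N):=\sup_{E,\,t}\ \kappa\big(\operatorname{tr}[E\,A(t)^{\otimes N}]\big)=\sup_{E,\,t}\sum_{i,j}H_{ij},\qquad\Gamma(0):=0. \tag{10}
$$

It is finite by Eq. (9), and the choice $E=I$ shows that it is nonnegative. By Eq. (3), it suffices to consider $E=|s\rangle\langle s|$ for a pure stabilizer state. We fix $|s\rangle$ and $t$ and let $G$ be the stabilizer group of $|s\rangle$, with signs ignored. All constants below are independent of $N$, $|s\rangle$, and $t$.

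*Revealing labels.* Decompose $A(t)$ into 28 terms,

$$
A(t)=\sum_{l=1}^4\sum_{k=0}^6A_{(l,k)},\qquad
A_{(l,0)}:=\frac{1-t}4I,\qquad A_{(l,k)}:=\frac t8\,(\phi_k)_l\quad(k\ge1). \tag{11}
$$

We call $(l,k)$ a *label* and $l$ its *color*. The Pauli expansion of $A_{(l,k)}$ is supported on a commuting group $L_{(l,k)}$ that acts only on block $l$. Draw labels $\omega=(\omega_1,\dots,\omega_N)$ with probability

$$
\Pr[\omega]:=\frac{\langle s|\bigotimes_jA_{\omega_j}|s\rangle}{\langle s|A(t)^{\otimes N}|s\rangle}. \tag{12}
$$

The labels may be strongly correlated. However, given all other labels, copy $j$ has color $l$ with probability proportional to $\operatorname{tr}[E'(I-tv_l)]$ for some nonzero $E'\in\mathcal S$. These four weights lie between $\frac38\operatorname{tr}E'$ and $\operatorname{tr}E'$. Thus, conditioned on any event determined by the other labels, a set $U$ of colors satisfies

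$$
\Pr[\text{the color of }\omega_j\text{ lies in }U]\le\tfrac8{17},\ \tfrac8{11},\ \tfrac89
\qquad\text{for }|U|=1,2,3. \tag{13}
$$

Let $x$ assign labels to a set $Q$ of copies. An element $g\in G$ is *$x$-admissible* if

- $g$ acts on at most one block of each of the $N$ copies, and
- the restriction of $g$ to each $j\in Q$ lies in $L_{x_j}$.

We write $\omega_Q$ for the restriction of $\omega$ to $Q$. Given $K\subseteq[N]$, copy $i$ is *exposed* for $(K,\omega)$ if two $\omega_{[N]\setminus(K\cup\{i\})}$-admissible elements anticommute on the first block of $i$. This event is increasing in $K$. It depends neither on $\omega_i$ nor on whether $i\in K$.

**Lemma II.1 (Reduction to exposed copies).** *Fix $K\subseteq[N]$, and let $B\subseteq K$ be the set of its copies that are exposed for $(K,\omega)$. Then*

$$
\sum_{i,j\in K}H_{ij}\le100\,|K|+\mathbb E_\omega\,\Gamma(|B|). \tag{14}
$$

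*Proof.* The left side is the curvature at $z=t$ of $\sum_xW_x(z)$, where $x$ ranges over assignments to $[N]\setminus K$ and

$$
W_x(z):=\langle s|\,A(z)^{\otimes K}\otimes\bigotimes_{j\notin K}A_{x_j}\,|s\rangle .
$$

Each $W_x$ either vanishes identically or is positive near $z=t$. The weights in Eq. (3) are the marginal probabilities of Eq. (12). It therefore suffices to show $\kappa(W_x)\le100|K|+\Gamma(|B|)$.

Only $x$-admissible elements of $G$ contribute to the Pauli expansion of $W_x$. For $i\in K\setminus B$, let $\mathcal P_i$ be the set of nonidentity operators that these elements place on the first block of $i$. Its members commute, so $|\mathcal P_i|\le3$. We may thus replace $v_1$ by $v_1^{\mathcal P_i}$ on all such copies simultaneously, without changing $W_x$. The operator on copy $i$ becomes

$$
\Big(1-\frac{29}{32}z\Big)I+z\,C_i,\qquad
C_i:=\frac14\Big[\tfrac58I-v_1^{\mathcal P_i}+\sum_{l=2}^4(I-v_l)\Big]\in\mathcal S. \tag{15}
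$$

Both scalar coefficients are positive on $[\frac12,1]$, with curvature at most $(29/3)^2<100$. Expand Eq. (15) on all copies in $K\setminus B$. Each resulting term is a product of $|K\setminus B|$ such coefficients and a function $\operatorname{tr}[E'A(z)^{\otimes B}]$ with $E'\in\mathcal S$. Equation (3) gives the claim. ∎

*The probability of exposure.* A *$p$-random* set contains each element independently with probability $p$, and is independent of $\omega$. Set $c:=1/100$. The next lemma is the main step. Its second part is modeled on the theorem that independent sets in graph powers are essentially determined by few coordinates [12].

**Lemma II.2 (Anticommuting operators rarely survive).** *Let $R\subseteq[N]$ and $V:=[N]\setminus R$, and let $P,P'$ be anticommuting Pauli operators on the copies in $R$. Let $K\subseteq V$ be $p$-random with $0<p\le c$. Let $\mathcal X$ be the event that both $P$ and $P'$ are restrictions to $R$ of $\omega_{V\setminus K}$-admissible elements.*

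*(a) There is a universal constant $C_0$ such that $\Pr[\mathcal X]\le C_0p$.*

*(b) For each $\eta>0$, there is a set $J\subseteq V$, independent of $p$, such that $\Pr[\mathcal X\mid K\cap J=\emptyset]\le\eta p$. Its size is bounded by a function of $\eta$ alone.*

*Proof.* We compare the labels with an independent model, define a potential in that model, and follow the potential as labels are revealed.

*Step 1: the independent model.* For each copy $j$ independently, split its four blocks uniformly at random into a first pair and a second pair. Independently replace each pair, with probability $1/20$, by a uniformly chosen one of its two elements. Call the resulting sets $\Omega_j$ and $\Omega_j'$. They are nonempty and disjoint.

Their joint law is symmetric, so it defines a reversible Markov chain. Any two distinct singletons are adjacent in this chain, and each pair is adjacent to a singleton. The chain is therefore irreducible and aperiodic. Moreover,

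$$
\Pr[\Omega_j\cap U\ne\emptyset]=\tfrac{39}{80},\ \tfrac{49}{60},\ \tfrac{79}{80}
\qquad\text{for }|U|=1,2,3. \tag{16}
$$

Each value exceeds the corresponding bound in Eq. (13) by more than $c$.

*Step 2: the potential.* Let $x$ be an assignment of positive probability to some $Q\subseteq V$, and call the copies in $V\setminus Q$ *free*. Given a nonempty set of blocks $\Omega_j$ for each free copy, put $f_x(\Omega):=1$ if some $x$-admissible element restricts to $P$ on $R$ and acts within $\Omega_j$ on each free $j$. Otherwise, put $f_x(\Omega):=0$. Define $f'_x$ in the same way from $P'$. With expectations taken in the independent model, let

$$
\alpha_x:=\mathbb Ef_x,\qquad\alpha'_x:=\mathbb Ef'_x,\qquad\Phi_x:=\min\{\alpha_x,\alpha'_x\}.
$$

We always have

$$
f_x(\Omega)\,f'_x(\Omega')=0. \tag{17}
$$

Otherwise, two elements of $G$ would commute on each copy in $Q$, have disjoint supports on the free copies, and anticommute on $R$. This is impossible because $G$ is abelian.

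Fix a free copy $j$ and the sets on all other free copies. Let $U$ consist of the blocks $l$ for which $\Omega_j=\{l\}$ gives $f_x=1$. An admissible element uses at most one block of $j$, so $f_x=1$ exactly when $\Omega_j$ meets $U$. Let $\nu_j:=\Pr[0<|U|<4]$, and define $\nu'_j$ likewise from $f'_x$.

Write $xy$ for the extension of $x$ by the label $y$ at $j$. Write $\mathbb E_j$ for the average over $y$ under Eq. (12), conditioned on $x$. If $f_{xy}=1$, the color of $y$ lies in $U$. Comparing Eqs. (13) and (16) gives

$$
\mathbb E_j\alpha_{xy}\le\alpha_x-c\nu_j,\qquad
\mathbb E_j\alpha'_{xy}\le\alpha'_x-c\nu'_j. \tag{18}
$$

In particular, $\mathbb E_j\Phi_{xy}\le\Phi_x$.

The influences of $j$ on $f_x$ and $f'_x$ are at most $\nu_j$ and $\nu'_j$. By Eq. (17) and Theorem A.1, for every $\xi>0$,

$$
\Phi_x\ge\xi\quad\Longrightarrow\quad
\mathbb E_j\Phi_{xy}\le\Phi_x-c\,\tau(\xi)\ \text{ for some free }j. \tag{19}
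$$

When the potential is small, we use all free copies instead. Let $n$ be their number, put $\xi_0:=e^{-1/c}$, and suppose by symmetry that $\Phi_x=\alpha_x$. Theorem A.2 gives $\sum_j\nu_j\ge\alpha_x\log(1/\alpha_x)$. Summing Eq. (18) then yields

$$
\Phi_x<\xi_0\quad\Longrightarrow\quad
\sum_{j\text{ free}}\mathbb E_j\Phi_{xy}\le(n-1)\Phi_x. \tag{20}
$$

*Step 3: the case $p=c$.* Define $q_x(p):=\Pr[\mathcal X\mid\omega_Q=x,\ K\cap Q=\emptyset]$. We claim that

$$
q_x(c)\le\Phi_x. \tag{21}
$$

For free $j$, let $T_j$ consist of all four blocks if $j\in K$, and of the color of $\omega_j$ otherwise. The event $\mathcal X$ implies $f_x(T)=1$.

We order the free copies and replace $T_j$ by $\Omega_j$ one at a time, starting from the last, as in McDiarmid's comparison argument [13]. At step $j$, condition on the earlier sets $T_k$ and the later sets $\Omega_k$. These determine $U$. If $0<|U|<4$, then $T_j$ meets $U$ with probability at most $c$ plus the bound in Eq. (13), which is less than the value in Eq. (16). If $|U|\in\{0,4\}$, the replacement has no effect.

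Hence $\mathbb Ef_x(T)\le\alpha_x$. The same argument applies to $f'_x$, proving Eq. (21).

*Step 4: proof of (a).* Set $C_0:=1/(c\,\tau(\xi_0))\ge1/c$. We prove by induction on $n$ that

$$
q_x(p)\le C_0\,p\,\Phi_x\qquad(0<p\le c). \tag{22}
$$

For $n=0$, Eq. (17) gives $q_x=0$. If $\Phi_x\ge\xi_0$, take $j$ from Eq. (19) and separate the case $j\in K$. This gives

$$
q_x\le p+\mathbb E_jq_{xy}\le p+C_0p\big(\Phi_x-c\,\tau(\xi_0)\big)=C_0p\,\Phi_x .
$$

Suppose instead that $\Phi_x<\xi_0$. The probability $q_x$ is affine in the inclusion probability of each free copy $j$, and equals $\mathbb E_jq_{xy}$ when that inclusion probability is zero. Therefore

$$
p\,\frac{dq_x}{dp}=\sum_{j\text{ free}}\big(q_x-\mathbb E_jq_{xy}\big)\ge n\,q_x-(n-1)\,C_0p\,\Phi_x,
$$

where we used the induction hypothesis and Eq. (20). The function $u(p):=q_x(p)-C_0p\Phi_x$ thus satisfies $p\,u'\ge n\,u$, so $u(p)/p^n$ is nondecreasing. Equation (21) gives $u(c)\le0$. Hence $u\le0$ on $(0,c]$, which proves Eq. (22). The empty assignment gives (a).

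*Step 5: proof of (b).* For a set $J$ of free copies, let $\Phi_x[J]$ be the expected potential after the labels on $J$ are revealed. It is nonincreasing in $J$ by Eq. (18). Fix $\xi>0$. We claim that for every $k\ge0$ and every $x$, some $J$ satisfies

$$
|J|<29^k,\qquad\Phi_x[J]\le\xi+\big(1-c\,\tau(\xi)\big)^k\Phi_x. \tag{23}
$$

If $k=0$ or $\Phi_x<\xi$, take $J=\emptyset$. Otherwise, take $j$ from Eq. (19), so that $\mathbb E_j\Phi_{xy}\le(1-c\,\tau(\xi))\Phi_x$. Let $J$ consist of $j$ and the sets supplied at level $k-1$ for the at most 28 extensions $xy$. This proves Eq. (23) by induction.

Now take the empty assignment, and choose $\xi$ and then $k$ so that the bound in Eq. (23) is at most $\eta/C_0$. Averaging Eq. (22) over $x=\omega_J$ proves (b). ∎

*Partners.* Part (b) assigns to each copy a bounded set of copies that account for most of its exposure. We also need that no copy is assigned to many others.

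**Lemma II.3 (Bounded sets of partners).** *There are universal positive integers $d,m$ and a universal $0<p\le1/(2d)$ with the following property. Each copy $i$ has a set $J_i\subseteq[N]\setminus\{i\}$ of size at most $d$, each copy lies in fewer than $m$ of these sets, and a $p$-random set $K_0\subseteq[N]$ satisfies*

$$
\Pr\big[i\text{ is exposed for }(K_0,\omega)\text{ and }K_0\cap J_i=\emptyset\big]\le p/8. \tag{24}
$$

*Proof.* Apply Lemma II.2(b) with $R=\{i\}$ and $\eta=1/960$ to each of the 60 anticommuting pairs on the first block of $i$. The union $\widetilde J_i$ of the resulting sets has size at most a universal $d$. The probability that $i$ is exposed and $K_0\cap\widetilde J_i=\emptyset$ is at most $p/16$.

Set $m:=304d$, and choose $p\le\min\{c,1/(2d)\}$ so small that

$$
\big(m+4^{16(m+1)}C_0\big)\,p\le1/m. \tag{25}
$$

Let $w_{ij}:=\Pr[i\text{ is exposed}\mid j\in K_0]$ and $J_i:=\{j\in\widetilde J_i:w_{ij}\ge1/(16d)\}$. The omitted copies contribute at most $dp/(16d)=p/16$, which proves Eq. (24).

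Suppose that $j\in J_i$ for all $i$ in a set $M$ of size $m$. Condition on $j\in K_0$, and let $M^*$ consist of the exposed copies in $M$ whose color is not 1. Exposure of $i$ does not depend on $\omega_i$, so Eq. (13) gives

$$
\mathbb E|M^*|\ge\frac12\cdot\frac m{16d}>9. \tag{26}
$$

Put $R:=M\cup\{j\}$. Consider the event that $K_0\cap M=\emptyset$ and all $\omega_{[N]\setminus(R\cup K_0)}$-admissible elements have commuting restrictions to $R$. By Lemma II.2(a), a union bound over pairs of Pauli operators on $R$, and Eq. (25), it fails with probability at most $1/m$.

On this event, choose elements $g_i,g_i'$ that witness the exposure of each $i\in M^*$. On copy $i$ they act on the first block, and on each other $k\in M$ they lie in $L_{\omega_k}$. Hence $g_i$ and $g_i'$ anticommute on $M$. Witnesses of two different copies of $M^*$ commute on $M$, because neither copy has color 1.

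All these elements commute on $R$, so their restrictions to copy $j$ obey the same relations as their restrictions to $M$. They define $|M^*|$ independent logical qubits inside eight physical qubits, and hence $|M^*|\le8$. It follows that $\mathbb E|M^*|\le8+m/m=9$, contradicting Eq. (26). ∎

*Combining the three lemmas.* We can now close the recursion.

**Theorem II.4 (Linear curvature).** *There is a universal constant $\Lambda$ such that $\Gamma(N)\le\Lambda N$ for every $N$.*

*Proof.* Take $p,d,m$, the sets $J_i$, and $K_0$ from Lemma II.3. Put $i$ in $K$ if $i\in K_0$, $K_0\cap J_i=\emptyset$, and an independent coin with success probability $(1-p)^{d-|J_i|}$ succeeds. Then $K$ is independent of $\omega$, and every copy belongs to $K$ with probability $\bar p:=p(1-p)^d\ge p/2$.

The events $i\in K$ and $j\in K$ are independent unless $\{i\}\cup J_i$ meets $\{j\}\cup J_j$. For each $i$, this happens for at most $(d+1)m$ values of $j$. Equation (9) therefore gives

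$$
\bar p^{\,2}\sum_{i,j}H_{ij}\le\mathbb E\sum_{i,j\in K}H_{ij}+8(d+1)mN. \tag{27}
$$

Since $K\subseteq K_0$, exposure for $(K,\omega)$ implies exposure for $(K_0,\omega)$. The event in Eq. (24) is independent of the event $i\in K_0$. The set $B$ of Lemma II.1 thus satisfies

$$
\mathbb E|B|\le p^2N/8\le\bar p^{\,2}N/2. \tag{28}
$$

Fix $N_0$, and let $\Lambda_0:=\max_{1\le N\le N_0}\Gamma(N)/N<\infty$. For $N\le N_0$, Eqs. (14), (27), and (28) give

$$
\frac{\Gamma(N)}N\le\frac{100+8(d+1)m}{\bar p^{\,2}}+\frac{\Lambda_0}2 .
$$

Maximizing over $N\le N_0$ bounds $\Lambda_0$ by twice the first term, independently of $N_0$. ∎

### C. Optimal dependence on $r$, $\epsilon$ and $\delta$

We return to the target in Eq. (1). The final reduction from estimation to testing is the two-state argument used in Refs. [3, 4].

**Theorem II.5 (Quadratic lower bound).** *There is a universal $\gamma>0$ such that the following holds for $0<r\le1/8$, $0<\delta<1/8$, and $0<\epsilon\le10^{-4}$. Suppose a stabilizer protocol on $N$ copies estimates the infidelity with $\sigma$ to relative error $r$, with probability at least $1-\delta$, on both $\rho_\epsilon$ and $\rho_{(1+4r)\epsilon}$. Then*

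$$
N\ge\frac{\gamma}{r^2\epsilon^2}\log\frac1\delta. \tag{29}
$$

*Likewise, a stabilizer protocol that distinguishes $\sigma$ from $\rho_\epsilon$ with error probability at most $\delta$ requires $N\ge\gamma\,\epsilon^{-2}\log(1/\delta)$.*

*Proof.* Apply Eq. (6) to $|\psi\rangle$. The terms in which $x$ and $y$ differ in only one block sum to $A(1)/16$. Hence $C:=I-|\psi\rangle\langle\psi|-A(1)/16$ lies in $\mathcal S$, and

$$
\frac{A(t)}{16}+tC=\frac{1-t}{16}I+t\big(I-|\psi\rangle\langle\psi|\big)=(16+239t)\,\rho_{\epsilon(t)},\qquad
\epsilon(t):=\frac{1-t}{16(16+239t)}. \tag{30}
$$

As $t$ ranges over $[\frac12,1]$, the value $\epsilon(t)$ covers $[0,1/4336]$, and $|\epsilon'(t)|\ge1/4080$.

Let $\{E_a\}$ be a finite POVM with nonzero elements in $\mathcal S$, and put $\mathsf P_t(a):=\operatorname{tr}[E_a\rho_{\epsilon(t)}^{\otimes N}]$. Expanding the left side of Eq. (30) writes $(16+239t)^N\mathsf P_t(a)$ as a sum of terms $t^{N-n}\operatorname{tr}[E'A(t)^{\otimes n}]$ with $E'\in\mathcal S$. By Theorem II.4, each nonzero term has curvature at most $(\Lambda+4)N$. The factor $(16+239t)^{-N}$ has negative curvature. Equation (3) thus gives $\kappa(\mathsf P_t(a))\le(\Lambda+4)N$, and Taylor's theorem yields

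$$
\log\frac{\mathsf P_t(a)}{\mathsf P_{t'}(a)}\le(t-t')\,\partial_t\log\mathsf P_t(a)+\frac{\Lambda+4}2N(t-t')^2 .
$$

The first term has mean zero under $\mathsf P_t$. For a universal constant $C_1$, we obtain

$$
D_{\rm KL}(\mathsf P_t\Vert\mathsf P_{t'})\le C_1N\big(\epsilon(t)-\epsilon(t')\big)^2. \tag{31}
$$

Because $1+r<(1-r)(1+4r)$, thresholding the estimate distinguishes the two inputs with error probability at most $\delta$. Theorem A.3 and Eq. (31) then require

$$
16\,C_1Nr^2\epsilon^2\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta .
$$

This proves Eq. (29). The second statement follows in the same way from the pair $\rho_0=\sigma$ and $\rho_\epsilon$. ∎

The bound is tight in all three parameters. The function $F(\cdot,\sigma)$ is smooth near $\sigma$, so Pauli tomography to accuracy $O(r\epsilon)$ attains Eq. (29) up to a constant factor.

By contrast, the projection onto $|\psi\rangle$ succeeds on $\rho_\epsilon$ with probability $\epsilon$, and the problem becomes that of estimating the bias of a coin. Its complexity is $\Theta(\log(1/\delta)/(r^2\epsilon))$ [4]. The proof of Theorem III.1 below extends this upper bound to every input near $\sigma$. In metrological terms, the quantum Fisher information per copy is $1/(\epsilon(1-\epsilon))$, while Eq. (31) bounds that of every stabilizer protocol by a constant.

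A fixed supply of trusted magic does not remove the gap, even if it is reused as a catalyst. Any fixed ancilla state is a real linear combination of stabilizer states. By Eq. (31) and Pinsker's inequality, the acceptance probabilities on $\rho_\epsilon$ and $\rho_{\epsilon'}$ still differ by $O(\sqrt N\,|\epsilon-\epsilon'|)$.

## III. Application: mixed targets, magic states, and tomography

### A. Targets of low rank

The Bell part of BCFE is an event that never occurs on a pure state. We construct a stabilizer event that never occurs on a state of rank two. Like the rank test of Ref. [14], it uses antisymmetrization, but it requires only Clifford gates and Pauli measurements.

Take four copies of an $n$-qubit state $\rho$. On copies 1 and 2, and separately on copies 3 and 4, apply the Clifford circuit that maps the Bell basis to the computational basis. The two registers now hold strings $x,y\in\{0,1\}^{2n}$. Call a string *odd* if it records an odd number of singlets. The odd strings span the antisymmetric subspace of two copies.

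Measure $a:=x\oplus y$. If $a\ne0$, measure $X^a\otimes X^a$, together with the operators $Z^z\otimes I$ for a basis of $\{z:z\cdot a=0\}$. These commuting measurements identify a state $(|x,y\rangle\pm|y,x\rangle)/\sqrt2$. Record the event when $x$ and $y$ are both odd and the sign is negative.

This event is the projection onto $\bigwedge^2\!\big(\bigwedge^2\mathbb C^{2^n}\big)$. Let $\lambda_i$ be the eigenvalues of $\rho$, and let $e_k(\rho)$ be their elementary symmetric polynomials. The probability of the event is the second elementary symmetric polynomial of the products $\lambda_i\lambda_j$ with $i<j$, namely

$$
b(\rho)=e_1(\rho)e_3(\rho)-e_4(\rho)=e_3(\rho)-e_4(\rho). \tag{32}
$$

**Theorem III.1 (Rank at most two).** *Let the target $\sigma_0$ have rank at most two, or full rank. For $0<r\le1$, $0<\delta<1/8$, and every input with sufficiently small infidelity $\epsilon>0$, a stabilizer protocol measuring at most four copies at a time estimates $\epsilon$ to relative error $r$, with probability at least $1-\delta$, from*

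$$
O\Big(\frac1{r^2\epsilon}\log\frac1\delta\Big)
$$

*copies. The constants depend only on $\sigma_0$.*

*Proof.* Let $\Pi$ project onto the kernel of $\sigma_0$, and write $\rho=\sigma_0+\Delta$. For small traceless Hermitian $\Delta$, the operator $\sigma_0^{1/2}\rho\,\sigma_0^{1/2}$ is positive definite on the support of $\sigma_0$. The fidelity is therefore smooth, with

$$
1-F(\rho,\sigma_0)=\operatorname{tr}(\Pi\Delta)+O(\|\Delta\|_1^2).
$$

We use an event whose probability is $b(\rho)=\beta\operatorname{tr}(\Pi\Delta)+O(\|\Delta\|_1^2)$ for some $\beta>0$.

- For rank one, it is the Bell event of Ref. [4], with $b=e_2$ and $\beta=1$.
- For rank two, it is the event of Eq. (32). Expanding $e_3$ and $e_4$ in principal minors shows that $\beta$ is the product of the two nonzero eigenvalues of $\sigma_0$.
- For full rank, take $b=0$ and $\beta=1$.

If unrestricted measurements are allowed, the event $\Pi$ serves for every rank.

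The remainder $h:=1-F-b/\beta$ vanishes at $\sigma_0$ together with its gradient. Since $\|\Delta\|_1\le2\sqrt\epsilon$, we have $b=O(\epsilon)$. Bernstein's inequality then gives an empirical frequency $\widehat b$ with $|\widehat b-b|\le\beta r\epsilon/2$ at the stated cost.

At the same cost, Pauli tomography and Hoeffding's inequality give a Hermitian $\widehat\rho$ of unit trace with $\|\widehat\rho-\rho\|_1\le c'r\sqrt\epsilon$, for any fixed $c'>0$. The gradient of $h$ is $O(\sqrt\epsilon)$ on the segment from $\rho$ to $\widehat\rho$. A small $c'$ therefore ensures $|h(\widehat\rho)-h(\rho)|\le r\epsilon/2$. Allowing failure probability $\delta/2$ for each part, the estimator $\widehat b/\beta+h(\widehat\rho)$ has the required accuracy. ∎

**Theorem III.2 (Rank three).** *Consider the two-qubit target $(I-v)/3$ and stabilizer protocols that measure at most $k$ copies at a time, retaining only classical information between rounds. For $r,\delta,\epsilon$ as in Theorem II.5, estimating the infidelity to relative error $r$ with probability at least $1-\delta$ requires $\Omega(\log(1/\delta)/(kr^2\epsilon^2))$ copies in the worst case.*

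*Proof.* The state $(I-tv)/(4-t)$ has infidelity $(1-t)/(4-t)$. The derivation of Eq. (9) applies unchanged to $I-tv$, so an element of $\mathcal S$ on $k'\le k$ copies gives curvature at most $8k'^2\le8kk'$. Every POVM element of the protocol is a sum of tensor products of such elements. By Eq. (3), its curvature is at most $8kN$. The Taylor and testing steps in the proof of Theorem II.5 now give the claim. ∎

Thus two is the largest rank for which a bounded number of copies at a time always attains the optimal rate.

### B. Small fidelities with magic states

A direct projection estimates a small fidelity $F$ from $O(1/F)$ copies, just as it estimates a small infidelity. For a register of magic states, such a fidelity is the probability of one prescribed error pattern. Stabilizer protocols cannot match the projection in this regime.

**Corollary III.3.** *Let $|\Xi\rangle$ be one of $|CS\rangle^{\otimes4}$, $|CCZ\rangle^{\otimes4}$, $|T\rangle^{\otimes12}$, or $|\phi\rangle^{\otimes24}$, where $|T\rangle:=(|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2$ and $|\phi\rangle$ is any single-qubit non-stabilizer state. For $r,\delta$ as in Theorem II.5 and sufficiently small $F=\langle\Xi|\rho|\Xi\rangle$, a stabilizer protocol that estimates $F$ to relative error $r$ with probability at least $1-\delta$ requires $\Omega(\log(1/\delta)/(r^2F^2))$ copies in the worst case.*

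*Proof.* Each target can be converted exactly to $|\psi\rangle$ by stabilizer operations, with positive probability. Measuring one qubit of $|CCZ\rangle$ in the $Y$ basis yields $|CS\rangle$ up to a Clifford unitary. So does projecting $|T\rangle^{\otimes3}$ onto even parity. By Theorem 1 of Ref. [15], a stabilizer protocol converts $|\phi\rangle^{\otimes6}$ to an exact $|CCZ\rangle$ with positive probability.

Since $|\psi\rangle$ has no nontrivial Pauli stabilizer, a successful branch has the normal form [9]

$$
(I\otimes\langle0\cdots0|)\,U|\Xi\rangle=\sqrt w\,|\psi\rangle,
$$

with $U$ Clifford and $w>0$. The state $U^\dagger(\rho_\epsilon\otimes|0\cdots0\rangle\langle0\cdots0|)U$ is prepared from $\rho_\epsilon$ by stabilizer operations, and its fidelity with $|\Xi\rangle$ is $w\epsilon$. Theorem II.5 applies. ∎

The corollary covers the analog rotation states $e^{i\theta Z}|+\rangle$ studied in Ref. [4], for all $\theta\notin\frac\pi4\mathbb Z$. Its hard inputs are far from the target, so it is consistent with the high-fidelity guarantee of BCFE.

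### C. Tomography in infidelity

At fixed dimension, unrestricted measurements learn any state to infidelity $\epsilon$ from $O(\log(1/\epsilon)/\epsilon)$ copies [16]. Fixed single-copy measurements generally need order $1/\epsilon^2$, and adaptive changes of basis are a known remedy [17]. On eight or more qubits, no remedy exists within stabilizer protocols.

**Corollary III.4.** *For each fixed $n\ge8$, learning every $n$-qubit state to infidelity $\epsilon$ with probability $0.9$ by a stabilizer protocol takes $\Theta(1/\epsilon^2)$ copies.*

*Proof.* The function $\sqrt{1-F}$ is a metric [18]. An estimate with infidelity at most $\epsilon$ therefore distinguishes $\sigma$ from $\rho_{8\epsilon}$, each padded with $n-8$ qubits in $|0\rangle$. Theorem II.5 gives the lower bound. Pauli tomography to trace distance $\epsilon/2$ gives the upper bound. ∎

## IV. Conclusion and discussion

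We have shown that the optimal rate of Clifford-only benchmarking does not extend from pure targets to all targets. On eight qubits, non-Clifford measurements give a quadratic advantage over every adaptive collective stabilizer protocol. For measurements on boundedly many copies, the optimal rate holds through rank two and first fails at rank three.

Several questions remain. The constant $\gamma$ obtained from our proof is extremely small. The theorem therefore fixes the scaling but does not say at which experimental precision the gap becomes visible.

A second question concerns the smallest hard target. We use four blocks so that the probability in Eq. (13) for a single color falls below $1/2$. We do not know whether the rank-three target of Theorem III.2 also requires $\Omega(1/\epsilon^2)$ copies when all copies are measured jointly.

Finally, a fixed magic ancilla does not restore the optimal rate, whereas the direct projection restores it with $O(1/\epsilon)$ trusted non-Clifford gates. The tradeoff between these two limits is open.

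## Appendix A: Technical inequalities

This appendix states the three published inequalities behind the lower bound. For a function $f$ of independent variables, the *influence* of coordinate $j$ is the expected variance of $f$ in that coordinate with the others fixed.

The first inequality follows from the invariance principle of Ref. [19], in the two-function form of Ref. [20]. It is stated for reversible chains in Ref. [12].

**Theorem A.1 (Common influential coordinate).** *Fix a finite, reversible, irreducible, and aperiodic Markov chain. Let $(\Omega_j,\Omega'_j)$, $1\le j\le n$, be independent pairs, each consisting of a stationary sample and its successor. For every $\xi>0$, there is $\tau(\xi)\in(0,1]$, independent of $n$, with the following property. If $f,f'$ take values in $[0,1]$, have means at least $\xi$, and satisfy $\mathbb E[f(\Omega)f'(\Omega')]=0$, then some coordinate has influence at least $\tau(\xi)$ on both functions.*

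The second is the subadditivity of entropy [21], applied to an indicator function and combined with $u\log(1/u)\le1$.

**Theorem A.2 (Entropy inequality).** *Let $f$ be a $\{0,1\}$-valued function of independent variables, with mean $\alpha$. Let $\nu_j$ be the probability, over the other coordinates, that $f$ is nonconstant in coordinate $j$. Then*

$$
\alpha\log(1/\alpha)\le\sum_j\nu_j .
$$

**Theorem A.3 (Bretagnolle–Huber inequality [22]).** *For probability distributions $\mathsf P,\mathsf Q$ and every event $\mathcal E$,*

$$
\mathsf P(\mathcal E^{\rm c})+\mathsf Q(\mathcal E)\ge\tfrac12\exp\big[-D_{\rm KL}(\mathsf P\Vert\mathsf Q)\big].
$$
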